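\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{An admissible minimax estimator of the ratio of variance components in a balanced one-way random effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the ratio of variance components in a balanced one-way random effects model under a general strictly convex scale-invariant loss. Mondal and Patra recently gave a class of estimators that dominate the best equivariant estimator. These estimators can fall outside the parameter space and are themselves inadmissible. We enlarge their class so that the grand mean and the non-negativity of the ratio are used together. The enlarged class contains an explicit generalized Bayes estimator, which always gives a positive estimate of the ratio. We prove that it is minimax, that its risk is strictly below that of the best equivariant estimator at every parameter point, and that it is admissible among all estimators. Under the quadratic, entropy and symmetric losses, its risk is also everywhere strictly below that of the Brewster--Zidek-type estimator of Mondal and Patra.

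\medskip
\noindent\textbf{Keywords:} Random effects model; Variance ratio; Admissibility; Minimaxity; Generalized Bayes estimator.
\end{abstract}

\section{Introduction}

Measurements are often collected in groups of equal size, the groups being themselves a random sample. Examples are offspring of sires in a breeding trial, items from production lots, and replicate assays in several laboratories. Such data are commonly described by the balanced one-way random effects model
\begin{equation}\label{model}
y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,n_1;\ j=1,\dots,n_2.
\end{equation}
Here $n_1,n_2\ge2$, the variables $a_i\sim N(0,\sigma_1^2)$ and $e_{ij}\sim N(0,\sigma_2^2)$ are all independent, and $\mu\in\mathbb R$, $\sigma_1^2\ge0$, $\sigma_2^2>0$ are unknown. The ratio $\sigma_r=\sigma_1^2/\sigma_2^2$ compares the two sources of variation and determines the intraclass correlation. Estimating it amounts to estimating $\lambda=1+n_2\sigma_r\ge1$.

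Klotz, Milton and Zacks \cite{KMZ} and Portnoy \cite{Portnoy} treated the individual variance components from a decision-theoretic point of view. For the ratio, Loh \cite{Loh} proved that the maximum likelihood and restricted maximum likelihood estimators are inadmissible under squared error. Das, Meneghini and Giri \cite{DMG} showed that Loh's estimator is inadmissible in turn, and Das \cite{Das} constructed non-negative improvements. Most recently, Mondal and Patra \cite{MP} considered a general strictly convex loss. Using the grand mean and the methods of Stein \cite{Stein}, Brewster and Zidek \cite{BZ} and Kubokawa \cite{K94a}, they obtained estimators that dominate the best equivariant estimator (BEE). Their Theorem 3.1 gives a class of such estimators, whose boundary is a smooth estimator of Brewster--Zidek type. Every member of that class takes values below $1$ with positive probability, and so is inadmissible.

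Several related problems have also been studied. Kubokawa \cite{K94b,K14} obtained double shrinkage improvements for a ratio of two scale parameters, and \cite{K94b} includes improvements under an order restriction. For a parameter with a known lower bound, Farrell \cite{Farrell} and Kubokawa \cite{K04} studied the Bayes estimator under the truncated invariant prior. Marchand and Strawderman \cite{MS} gave general conditions under which a restriction does not change the minimax risk. Admissibility in the presence of nuisance parameters is harder to establish; see Maruyama and Strawderman \cite{MaS}. For a single normal variance, the Brewster--Zidek estimator was shown to be admissible by Proskin \cite{Proskin}. To our knowledge, no estimator of $\lambda$ has been shown to be both minimax and admissible among all estimators.

In this paper we construct such an estimator. An estimate $\delta>0$ incurs the loss $L(\delta/\lambda)$, where $L$ satisfies the following conditions.
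\begin{itemize}
\item[(A1)] $L$ is non-negative, differentiable and strictly convex on $(0,\infty)$, and $L(1)=0$.
\item[(A2)] $L(t)\le C(t^{-\kappa_1}+t^{\kappa_2})$ for some $C$ and some $0\le\kappa_1<p_1/2$, $0\le\kappa_2<p_2/2$.
\end{itemize}
Here $p_1=n_1-1$ and $p_2=n_1(n_2-1)$ are the degrees of freedom. Condition (A2) is an explicit version of the integrability assumption in \cite{MP}. By convexity, $\ell(t)=tL'(t)$ obeys the same bound in absolute value, with another constant.

We first extend Theorem 3.1 of \cite{MP} to a class of estimators that can respect the restriction $\lambda\ge1$. We then exhibit a member $\delta^*$ of this class with the following properties.
\begin{itemize}
\item[(a)] For every loss satisfying (A1) and (A2), $\delta^*>1$, $\delta^*$ is minimax, and its risk is everywhere strictly smaller than that of the BEE (Theorem \ref{th:minimax}).
\item[(b)] For each of the three special losses of \cite{MP}, its risk is everywhere strictly smaller than that of their Brewster--Zidek-type estimator (Theorem \ref{th:BZ}).
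\item[(c)] For every loss satisfying (A1) and (A2), $\delta^*$ is admissible among all estimators, equivariant or not (Theorem \ref{th:adm}).
\end{itemize}

We work in canonical form. Put $\tau^2=\lambda\sigma_2^2$, $\xi=\sqrt{n_1n_2}\,\mu$ and
\[
Z=\sqrt{n_1n_2}\,\bar y,\qquad S_1=n_2\sum_i(\bar y_i-\bar y)^2,\qquad S_2=\sum_{i,j}(y_{ij}-\bar y_i)^2 .
\]
These statistics are jointly sufficient and independent, and
\begin{equation}\label{canon}
Z\sim N_q(\xi,\tau^2I_q),\qquad S_1\sim\tau^2\chi^2_{p_1},\qquad S_2\sim\sigma_2^2\chi^2_{p_2}
\end{equation}
with $q=1$. All our results are proved for (\ref{canon}) with arbitrary $q,p_1,p_2\ge1$, so they also cover models with group-level covariates. We write
\[
\alpha=\frac{p_1}2,\quad \beta=\frac{p_2}2,\quad \nu=\frac q2,\quad \gamma=\alpha+\beta,\quad \eta=\frac{|\xi|^2}{\tau^2},
\]
\[
T=|Z|^2,\qquad X=\frac{S_1}{S_2},\qquad U=\frac T{S_1},\qquad V=\frac X\lambda .
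\]
Our $U$ is the square of the statistic so denoted in \cite{MP}. The density of $V$ is $f(v)\propto v^{\alpha-1}(1+v)^{-\gamma}$, $v>0$. The risk of $\delta$, a function of $(\xi,\tau^2,\sigma_2^2)$, is denoted by $R(\delta)$. The BEE is $\delta_0=c_0X$, where $c_0$ is the unique root of $E[VL'(cV)]=0$ \cite[Lemma 1.1]{MP}. It has the constant risk $R_0=EL(c_0V)$.

\begin{example}\label{ex:loss}
Each of the following losses satisfies (A1) and (A2) under the stated condition, which is exactly the condition for $R_0<\infty$.
\begin{itemize}
\item[(i)] Quadratic loss $L_1(t)=(t-1)^2$, with $p_2>4$.
\item[(ii)] Entropy loss $L_2(t)=t-\ln t-1$, with $p_2>2$.
\item[(iii)] Symmetric loss $L_3(t)=t+1/t-2$, with $p_1,p_2>2$.
\end{itemize}
\end{example}

Section \ref{sec:class} gives the enlarged class of improved estimators. Section \ref{sec:bayes} introduces $\delta^*$ and proves (a). Sections \ref{sec:BZ} and \ref{sec:adm}, which are independent of each other, prove (b) and (c).

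\section{Improved estimation of $\lambda$}\label{sec:class}

In this section we study estimators of the form
\[
\delta_\varphi=\varphi(X,U)\,X,
\]
with $\varphi$ positive and measurable. In \cite{MP}, $\varphi$ depends on $U$ alone.

Let $b(v)=v/(1+v)$ and $Q=T/(S_1+\lambda S_2)$. The ratio of two independent chi-square variables is independent of their sum. Hence
\begin{equation}\label{rep}
X=\lambda V,\qquad U=Q/b(V),\qquad V\text{ and }Q\text{ are independent}.
\end{equation}
Let $G_\eta$ be the distribution function of $Q$, and put $G=G_0$. The law of $Q$ is a Poisson$(\eta/2)$ mixture over $i$ of densities proportional to $z^{\nu+i-1}(1+z)^{-\gamma-\nu-i}$. So $G_\eta'/G'$ is non-decreasing, and therefore
\begin{equation}\label{mlr1}
G_\eta(z)/G(z)\ \text{ is non-decreasing in } z .
\end{equation}
The function $\varepsilon(z)=zG'(z)/G(z)$ satisfies
\[
\frac1{\varepsilon(z)}=\int_0^1t^{\nu-1}\Big(\frac{1+z}{1+tz}\Big)^{\gamma+\nu}dt .
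\]
Thus $\varepsilon$ is positive and smooth on $[0,\infty)$, with $\varepsilon(0)=\nu$ and $\varepsilon'<0$. Taking a logarithmic derivative, we find that for $0<u<u'\le\infty$,
\begin{equation}\label{mlr2}
G(ub(v))/G(u'b(v))\ \text{ is strictly increasing in } v .
\end{equation}

For $c>0$ and $x,u\in(0,\infty]$ define
\[
h_u(v)=f(v)\,G(ub(v)),\qquad I(c;x,u)=\int_0^x vL'(cv)\,h_u(v)\,dv .
\]
If $K$ is non-decreasing, then $\{K(v)-K(1/c)\}L'(cv)\ge0$. This gives the familiar sign-change inequality
\begin{equation}\label{sign}
\int_0^xK(v)\,vL'(cv)\,h_u(v)\,dv\ \ge\ K(1/c)\,I(c;x,u),
\end{equation}
which is strict unless $K$ is constant almost everywhere on $(0,x)$.

\begin{lemma}\label{lem:root}
For $x,u\in(0,\infty]$ the equation $I(c;x,u)=0$ has a unique root $c=\varphi^*(x,u)$. The function $\varphi^*$ is strictly decreasing in $x$ and strictly increasing in $u$. Moreover $x\varphi^*(x,u)>1$ and $\varphi^*(\infty,\infty)=c_0$.
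\end{lemma}

\begin{proof}
By (A1) and (A2), $I$ is finite, continuous and strictly increasing in $c$. By monotone convergence it is negative for small $c$ and positive for large $c$. So there is a unique root $c$, and $cx>1$ because the integrand must change sign. For $x'>x$ the integrand is positive on $(x,x')$, so $I(c;x',u)>0$ and $\varphi^*(x',u)<c$. Next let $u<u'$ and $c=\varphi^*(x,u')$. By (\ref{mlr2}) and (\ref{sign}) with $K=h_u/h_{u'}$, we have $I(c;x,u)>0$, so $\varphi^*(x,u)<c$. The last assertion holds because $h_\infty=f$.
\end{proof}

The two limiting cases are known types of estimators:
\[
\delta_{BZ}=\varphi^*(\infty,U)X,\qquad \delta_{LB}=\varphi^*(X,\infty)X .
\]
The first is the Brewster--Zidek-type estimator of \cite{MP}, which uses the grand mean to shrink $\delta_0$. The second is the truncated-prior estimator of a lower-bounded parameter \cite{Farrell,K04}, which uses $\lambda\ge1$ to expand $\delta_0$. The next theorem allows any suitably monotone compromise between them.

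\begin{theorem}\label{th:class}
Suppose that
\begin{itemize}
\item[(i)] $\varphi(x,u)$ is non-increasing in $x$ and non-decreasing in $u$;
\item[(ii)] $\varphi^*(\infty,u)\le\varphi(x,u)\le\varphi^*(x,\infty)$ for all $x,u\in(0,\infty)$.
\end{itemize}
Then $R(\delta_\varphi)\le R_0$ at every parameter point.
\end{theorem}

\begin{proof}
We use a level-set version of Kubokawa's integral expression of the risk difference \cite{K94a}. Put
\[
\chi_c(v)=\begin{cases}P\{\varphi(\lambda v,Q/b(v))>c\},&c>c_0,\\ P\{\varphi(\lambda v,Q/b(v))<c\},&c<c_0,\end{cases}
\qquad J(c)=\int_0^\infty\chi_c(v)\,vL'(cv)f(v)\,dv .
\]
We have $L(\varphi V)-L(c_0V)=\int_{c_0}^{\varphi}VL'(cV)\,dc$. The negative contribution to this integral is at most $L(c_0V)$ in absolute value, so we may interchange it with the expectation. By (\ref{rep}),
\begin{equation}\label{RD}
R(\delta_\varphi)-R_0=\int_{c_0}^\infty J(c)\,dc-\int_0^{c_0}J(c)\,dc .
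\end{equation}

Let $c>c_0$. By (i), $\chi_c$ is non-increasing. So for $0<t<1$ the set $\{\chi_c>t\}$ is an interval with endpoints $0$ and $x_t\in[0,\infty]$, and $J(c)=\int_0^1I(c;x_t,\infty)\,dt$, where $I(c;0,\infty)=0$. If $\chi_c(v)>0$, then (ii) and $\lambda\ge1$ give
$c<\varphi^*(\lambda v,\infty)\le\varphi^*(v,\infty)$, that is, $I(c;v,\infty)<0$. Letting $v\uparrow x_t$ gives $I(c;x_t,\infty)\le0$. Hence $J(c)\le0$.

Let $c<c_0$. Put $u_c(x)=\sup\{u:\varphi(x,u)<c\}$, with $\sup\emptyset=0$. By (i), $u_c$ is non-decreasing and $\chi_c(v)=G_\eta(u_c(\lambda v)b(v))$. Let $\bar u=\sup_xu_c(x)$. If $\bar u=0$, then $J(c)=0$. Otherwise (ii) gives $\varphi^*(\infty,u)<c$ for all $u<\bar u$, and so $I(c;\infty,\bar u)\ge0$. In particular $\bar u<\infty$. Now $\chi_cf=K_ch_{\bar u}$, where $K_c(v)=0$ if $u_c(\lambda v)=0$, and otherwise
\begin{equation}\label{Kc}
K_c(v)=\frac{G_\eta(u_c(\lambda v)b(v))}{G(u_c(\lambda v)b(v))}\cdot\frac{G(u_c(\lambda v)b(v))}{G(\bar u\,b(v))}.
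\end{equation}
The first factor is non-decreasing by (\ref{mlr1}). The second is non-decreasing by (\ref{mlr2}) and the monotonicity of $u_c$. Therefore (\ref{sign}) gives $J(c)\ge K_c(1/c)I(c;\infty,\bar u)\ge0$. The result follows from (\ref{RD}).
\end{proof}

\begin{remark}
In our notation, Theorem 3.1 of \cite{MP} concerns a function $\varphi_2(u)$ that is non-decreasing, tends to $c_0$, and satisfies $I(\varphi_2(u);\infty,u)\ge0$. For such a function $\varphi^*(\infty,u)\le\varphi_2(u)\le c_0<\varphi^*(x,\infty)$, so Theorem \ref{th:class} applies to it. It applies equally to $\max\{1/x,\varphi_2(u)\}$, which corresponds to truncating the estimator at $1$.
\end{remark}

\section{Generalized Bayes improved estimator}\label{sec:bayes}

In this section we study the estimator
\begin{equation}\label{star}
\delta^*=\varphi^*(X,U)\,X .
\end{equation}
We first show that it is generalized Bayes. The prior is the hierarchical prior of Brewster and Zidek \cite{BZ} for $(\xi,\tau^2)$, multiplied by the invariant prior for $\sigma_2^2$ and restricted to $\sigma_2^2\le\tau^2$. Explicitly, give $\theta=(\theta_0,\theta_1,\theta_2)$ Lebesgue measure on the cone $\cC=\{\theta_0\le\theta_1\le\theta_2\}$, and put
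\[
\sigma_2^2=e^{\theta_0},\qquad \tau^2=e^{\theta_1},\qquad \xi\mid\theta\sim N_q\big(0,(e^{\theta_2}-e^{\theta_1})I_q\big).
\]
Call this prior $\Pi$. We write $H\Pi$ for the prior in which $\theta$ has density $H$ on $\cC$.

Given $\theta$, we have $Z\sim N_q(0,e^{\theta_2}I_q)$, independently of $S_1$ and $S_2$. So $\bx=(x_0,x_1,x_2)=(\ln S_2,\ln S_1,\ln T)$ is sufficient for $\theta$, and $\zeta=\bx-\theta$ has density
\[
\psi(\zeta)\propto\exp\Big\{\beta\zeta_0+\alpha\zeta_1+\nu\zeta_2-\tfrac12\sum_{i=0}^2e^{\zeta_i}\Big\}.
\]
Under $\Pi$, the posterior law of $\zeta$ is $\psi$ conditioned on $\bx-\zeta\in\cC$. This is the event $\{e^{\zeta_1-\zeta_0}\le X,\ e^{\zeta_2-\zeta_1}\le U\}$. Under $\psi$, the pair $(e^{\zeta_1-\zeta_0},e^{\zeta_2-\zeta_1})$ has the law of $(V,U)$ at $\eta=0$. By (\ref{rep}), the posterior density of $X/\lambda=e^{\zeta_1-\zeta_0}$ is therefore proportional to $h_U(v)$ on $(0,X)$. The posterior expected loss of $cX$ has derivative proportional to $I(c;X,U)$, so it is minimized by $\delta^*$.

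\begin{theorem}\label{th:minimax}
Under (A1) and (A2), $\delta^*>1$ and $R(\delta^*)<R_0$ at every parameter point. The minimax risk is $R_0$. Hence $\delta^*$ is minimax, as is every estimator in Theorem \ref{th:class}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:root}, $\delta^*>1$ and $\varphi^*$ satisfies the conditions of Theorem \ref{th:class}. Let $\varphi^*(\infty,1)<c<c_0$. For $x\le1/c$ we have $\varphi^*(x,u)>c$, so $u_c(x)=0$. For large $x$ we have $I(c;x,1)>0$, so $u_c(x)\ge1$. Thus $K_c$ in (\ref{Kc}) vanishes for small $v$ and is positive for large $v$. The inequality (\ref{sign}) is then strict, and $J(c)>0$. By (\ref{RD}), $R(\delta^*)<R_0$.

The lower bound is the standard Girshick--Savage argument; see \cite{K04,MS}. Let $\theta$ be uniform on $\cC_N=\{\theta\in\cC:|\theta|\le N\}$, and put
\[
R^{(M)}=\inf_{c>0}\int_{|\zeta|\le M}L(ce^{\zeta_1-\zeta_0})\psi(\zeta)\,d\zeta .
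\]
In the Bayes risk, keep only those $\bx$ for which the ball of radius $M$ about $\bx$ lies in $\cC_N$. This bounds the Bayes risk of any estimator below by $R^{(M)}$ times the fraction of $\cC_N$ occupied by such points. The fraction tends to $1$ as $N\to\infty$, so the minimax risk is at least $R^{(M)}$. As $M\to\infty$, the convex functions of $c$ in the display converge locally uniformly to $EL(cV)$, which has a unique minimum at $c_0$. Hence $R^{(M)}\to R_0$.
\end{proof}

For the special losses, solving $I=0$ gives $\delta^*$ in terms of one-dimensional integrals. For $-\alpha<j<\beta$ let
\[
M_j(x,u)=\int_0^xv^jh_u(v)\,dv\ \propto\ \int_0^x\frac{v^{\alpha+j-1}}{(1+v)^{\gamma}}\,G\Big(\frac{uv}{1+v}\Big)dv ,
\]
where the constant of proportionality does not depend on $j$. In model (\ref{model}), $G(z)=P\{F_{1,n_1n_2-1}\le(n_1n_2-1)z\}$.

\begin{corollary}\label{cor:forms}
Under $L_1$, $L_2$ and $L_3$, the estimator $\delta^*$ equals, respectively,
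\[
X\,\frac{M_1(X,U)}{M_2(X,U)},\qquad X\,\frac{M_0(X,U)}{M_1(X,U)},\qquad X\left\{\frac{M_{-1}(X,U)}{M_1(X,U)}\right\}^{1/2}.
\]
Replacing $M_j(X,U)$ by $M_j(\infty,U)$ gives $\delta_{BZ}$.
\end{corollary}

\begin{remark}
For $q=1$ these forms of $\delta_{BZ}$ are the boundary estimators in Corollaries 3.2--3.4 of \cite{MP}. In the last of those corollaries, the exponent in the numerator should read $-(p_1-1)/2$ for the formula to solve $I=0$.
\end{remark}

\begin{remark}\label{rem:general}
Two comparisons are immediate for every loss satisfying (A1) and (A2). First, $1<\delta^*<\delta_{LB}$, so $\delta^*$ has smaller loss than $\delta_{LB}$ when $\sigma_1^2=0$. Second, for $\delta_{BZ}$ at $\eta=0$ we have $K_c=1$ and $I(c;\infty,\bar u)=0$ whenever $\bar u>0$, so that $R(\delta_{BZ})=R_0$. Hence $R(\delta^*)<R(\delta_{BZ})$ when $\mu=0$.
\end{remark}

\section{Improving the Brewster--Zidek-type estimator}\label{sec:BZ}

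For the three special losses, the last comparison extends to the whole parameter space.

\begin{theorem}\label{th:BZ}
Under each loss of Example \ref{ex:loss}, $R(\delta^*)<R(\delta_{BZ})$ at every parameter point.
\end{theorem}

We shall prove the inequality conditionally on $Q$. This requires three lemmas.

\begin{lemma}\label{lem:concave}
The function $\Phi(z)=(\gamma+\nu)/\{\gamma+\varepsilon(z)\}$ is increasing and concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is smooth, $\Phi(0)=1$ and $\Phi'>0$. The definition of $\varepsilon$ gives $z\varepsilon'=\varepsilon\{(\gamma+\nu)/(1+z)-\gamma-\varepsilon\}$, which is equivalent to
\[
z(1+z)\Phi'=(\gamma+\nu-\gamma\Phi)(1+z-\Phi).
\]
Differentiating once at $0$ gives $\Phi'(0)=\nu/(\nu+1)$. Differentiating twice gives
\[
z(1+z)\Phi'''+\big\{2(1+2z)+\gamma(1+z-\Phi)+\gamma+\nu-\gamma\Phi\big\}\Phi''=-2\Phi'\{1+\gamma(1-\Phi')\}.
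\]
At $z=0$ this shows that $(2+\nu)\Phi''(0)<0$. Suppose that $\Phi''$ has a first zero $z_0>0$. Then $\Phi'''(z_0)\ge0$ and $0<\Phi'(z_0)<\Phi'(0)<1$. At $z_0$ the left side is non-negative and the right side is negative, a contradiction.
\end{proof}

Fix $x,u\in(0,\infty)$. Write $h=h_u$, $M_j=M_j(x,u)$, $\bar M_j=M_j(\infty,u)$ and
\[
g(v)=\varepsilon(ub(v)),\qquad k(v)=\frac{\gamma+g(v)}{1+v}.
\]
Both functions are bounded. Direct differentiation gives $u\,\partial_uh=gh$ and
\begin{equation}\label{score}
(v^{j+1}h)'=v^jh\,(k-\beta+j).
\end{equation}
For $-\alpha<j<\beta$, the function $v^{j+1}h$ vanishes at $0$ and $\infty$. For such $j$ put
\[
P_j=\frac{M_j}{\bar M_j},\qquad \pi_j=\frac{x^{j+1}h(x)}{M_j},\qquad g_j=\frac1{\bar M_j}\int_0^\infty g\,v^jh\,dv,
\]
\[
\omega_j(v)=\frac{(\mathbf 1_{\{v\le x\}}-P_j)\,v^jh(v)}{x^{j+1}h(x)},\qquad \vartheta_j=\int_0^\infty g\,\omega_j\,dv .
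\]
Then $\int\omega_j=0$, and (\ref{score}) gives $\int k\,\omega_j=1$. Also
\begin{equation}\label{derivs}
x\,\partial_x\ln P_j=\pi_j,\qquad u\,\partial_u\ln\bar M_j=g_j,\qquad u\,\partial_u\ln P_j=\frac1{M_j}\int_0^xg\,v^jh\,dv-g_j=\pi_j\vartheta_j .
\end{equation}

\begin{lemma}\label{lem:cross}
If $-\alpha<j<\beta-1$, then $\vartheta_{j+1}\le\vartheta_j\le1$. If $\alpha,\beta>1$, then $g_{-1}-2g_0+g_1\ge0$.
\end{lemma}

\begin{proof}
As a function of $b=b(v)$, we have $k-g=\gamma(1-b)-b\,\varepsilon(ub)$. Its derivative in $b$ is $-\{\gamma+\varepsilon(z)\}\{1-z\Phi'(z)/\Phi(z)\}$ at $z=ub$. This is non-positive because $\Phi$ is positive and concave. Since $\omega_j$ has integral zero and changes sign once, from $+$ to $-$, we get $1-\vartheta_j=\int(k-g)\,\omega_j\ge0$.

For the other two inequalities we use the following fact. Let $\omega$ be integrable, non-positive on an interval $[v_1,v_2]$ with $0<v_1<v_2<\infty$, and non-negative outside it. Then
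\begin{equation}\label{crossing}
\int\omega=\int k\,\omega=0\quad\Longrightarrow\quad\int g\,\omega\ge0 .
\end{equation}
Indeed, let $l(b)=l_0-l_1(1-b)$ be the line that agrees with $\Phi(ub)$ at $b(v_1)$ and $b(v_2)$. We have $l_0=l(1)>0$, since $\Phi$ is positive and increasing. By concavity, the function
\[
(\gamma+g)\{l(b)-\Phi(ub)\}=l_0(\gamma+g)-l_1k-(\gamma+\nu)
\]
has the same sign pattern as $\omega$. Integrating it against $\omega$ proves (\ref{crossing}).

We apply (\ref{crossing}) to
\[
\omega_j-\omega_{j+1}=\frac{v^jh(v)}{x^{j+1}h(x)}\Big\{\Big(1-\frac vx\Big)_+-P_j+P_{j+1}\frac vx\Big\}
\quad\text{and}\quad
h(v)\Big\{\frac{v^{-1}}{\bar M_{-1}}-\frac2{\bar M_0}+\frac v{\bar M_1}\Big\}.
\]
Both functions have integral zero. In each, the factor in braces is convex in $v$ and positive near $0$ and $\infty$, so the sign pattern is the required one. By (\ref{score}), their integrals against $k$ are $1-1=0$ and $(\beta+1)-2\beta+(\beta-1)=0$. Their integrals against $g$ are $\vartheta_j-\vartheta_{j+1}$ and $g_{-1}-2g_0+g_1$, which are therefore non-negative.
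\end{proof}

For $-\alpha<j<\beta-1$ define
\[
r_j=\frac{P_{j+1}}{P_j}\in(0,1),\qquad \rho_j=\frac{\bar M_{j+1}}{\bar M_j},\qquad \alpha_j=\alpha+j+g_j,\qquad \beta_j=\beta-j-1 .
\]
Adding (\ref{score}) for $j$ and $j+1$ gives
\begin{equation}\label{score2}
\{v^{j+1}(1+v)h\}'=v^jh\,(\alpha+j+g-\beta_jv).
\end{equation}
Integration over $(0,\infty)$ shows that $\rho_j=\alpha_j/\beta_j$. As $0<g_j<\nu$, the function $\rho_j$ is bounded away from $0$ and $\infty$. Integration over $(0,x)$ gives the first of the identities
\begin{equation}\label{ids}
\pi_j(1+x-\vartheta_j)=\alpha_j(1-r_j),\qquad \frac{\pi_{j+1}}{\pi_j}=\frac{xM_j}{M_{j+1}}=\frac{\beta_jx}{\alpha_jr_j}>1 ,
\end{equation}
and the second follows from $M_{j+1}/M_j=r_j\rho_j$.

Given $Q=z$, the data $(X,U)$ move along the curve
\begin{equation}\label{curve}
x=\lambda v,\qquad u=z/b(v),\qquad 0<v<\infty .
\end{equation}
For the rest of this section, $r_j$, $\rho_j$, $\alpha_j$, $\pi_j$ and $\vartheta_j$ are evaluated on this curve and regarded as functions of $v$.

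\begin{lemma}\label{lem:level}
Let $-\alpha<j<\beta-1$, $\lambda\ge1$ and $z>0$. Then $r_j$ is strictly increasing in $v$. For every $v_0\in(0,\infty)$ and every bounded, positive, non-increasing function $W$,
\begin{equation}\label{level}
\int_0^{v_0}W(v)\,v^{j+1}f(v)\,dv<r_j(v_0)\int_0^{v_0}W(v)\,\rho_j(v)\,v^jf(v)\,dv .
\end{equation}
\end{lemma}

\begin{proof}
On the curve, $v(1+v)\,d/dv=(1+v)\,x\partial_x-u\partial_u$. By (\ref{derivs}), Lemma \ref{lem:cross} and $\lambda\ge1$,
\begin{align*}
v(1+v)\frac{r_j'}{r_j}&=\pi_{j+1}(1+v-\vartheta_{j+1})-\pi_j(1+v-\vartheta_j)\\
&\ge(\pi_{j+1}-\pi_j)(1+v-\vartheta_j)\ \ge\ \lambda^{-1}(\pi_{j+1}-\pi_j)(1+x-\vartheta_j)\ >\ 0 .
\end{align*}
So $r_j$ is strictly increasing. Substituting (\ref{ids}) yields
\begin{equation}\label{riccati}
v(1+v)\,r_j'\ \ge\ \lambda^{-1}(1-r_j)(\beta_jx-\alpha_jr_j)\ \ge\ (1-r_j)(\beta_jv-\alpha_jr_j).
\end{equation}
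Put $s=r_j(v_0)$ and
\[
\Xi(v)=\frac{s-r_j(v)}{1-r_j(v)}\,v^{j+1}(1+v)f(v),\qquad 0<v\le v_0 .
\]
The fraction lies in $[0,1]$, so $\Xi(0+)=\Xi(v_0)=0$. Identity (\ref{score2}) also holds with $f$ in place of $h$ and $0$ in place of $g$. Using this, (\ref{riccati}) and $\alpha+j<\alpha_j$, we obtain on $(0,v_0)$
\begin{align*}
\frac{\Xi'}{v^jf}&=\frac{s-r_j}{1-r_j}(\alpha+j-\beta_jv)-\frac{1-s}{(1-r_j)^2}\,v(1+v)r_j'\\
&<\frac{s-r_j}{1-r_j}(\alpha_j-\beta_jv)-\frac{1-s}{1-r_j}(\beta_jv-\alpha_jr_j)\ =\ \beta_j(s\rho_j-v).
\end{align*}
Integration proves (\ref{level}) for $W=1$. Since $r_j$ is increasing, it follows that $\int_0^{v_1}(s\rho_j-v)v^jf\,dv>0$ for every $v_1\in(0,v_0]$. On $(0,v_0)$, a general $W$ is a positive mixture of indicators of such intervals $(0,v_1)$. This proves (\ref{level}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:BZ}]
Condition on $Q=z$, so that $V$ still has density $f$. Put $\phi(v)=\varphi^*(\infty,z/b(v))$, which is bounded and decreasing by Lemma \ref{lem:root}. By Corollary \ref{cor:forms}, on the curve (\ref{curve}) we have $\delta_{BZ}/\lambda=\phi v$ and $\delta^*/\lambda=\phi v/r$, where
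\[
(\phi,r)=\big(\rho_1^{-1},\,r_1\big),\qquad\big(\rho_0^{-1},\,r_0\big),\qquad\big((\rho_{-1}\rho_0)^{-1/2},\,(r_{-1}r_0)^{1/2}\big)
\]
under $L_1$, $L_2$ and $L_3$, respectively. In each case $r$ is continuous and strictly increasing, with values in $(0,1)$. Recall that $\ell(t)=tL'(t)$. Since $L(\phi v/r)-L(\phi v)=\int_r^1\ell(\phi v/s)\,ds/s$, the conditional risk difference is
\begin{equation}\label{cond}
\int_0^1\Big\{\int_{\{v:\,r(v)<s\}}\ell(\phi v/s)f(v)\,dv\Big\}\frac{ds}s .
\end{equation}
Fubini's theorem applies for almost every $z$, because $\int_r^1|\ell(\phi v/s)|\,ds/s\le L(\phi v/r)+L(\phi v)$ and both risks are finite. We claim that
\begin{equation}\label{claim}
\int_0^{v_0}\ell(\phi v/s)f(v)\,dv<0\qquad\text{whenever } 0<v_0<\infty\text{ and } r(v_0)\le s .
\end{equation}

Under $L_1$, $\ell(t)=2(t^2-t)$, and (\ref{claim}) follows from (\ref{level}) with $j=1$ and $W=\phi^2$. Under $L_2$, $\ell(t)=t-1$, and it follows from (\ref{level}) with $j=0$ and $W=\phi$.

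Under $L_3$, $\ell(t)=t-1/t$. By (\ref{derivs}) and Lemma \ref{lem:cross}, $u\,\partial_u\ln(\rho_0/\rho_{-1})=g_1-2g_0+g_{-1}\ge0$. Hence $\phi\rho_0=(\rho_0/\rho_{-1})^{1/2}$ is non-increasing in $v$. Apply (\ref{level}) first with $j=0$, $W=\phi$, and then with $j=-1$, $W=\phi\rho_0$:
\[
\int_0^{v_0}\phi vf\,dv<r_0(v_0)\int_0^{v_0}\phi\rho_0f\,dv<r(v_0)^2\int_0^{v_0}\frac f{\phi v}\,dv .
\]
This gives (\ref{claim}) under $L_3$.

By (\ref{claim}), the inner integral in (\ref{cond}) is negative for every $s$ in the range of $r$, which is a non-empty open interval. For any other $s$ the domain of integration is empty or is all of $(0,\infty)$. In the latter case, letting $v_0\to\infty$ shows that the integral is non-positive. So (\ref{cond}) is negative, and averaging over $Q$ completes the proof.
\end{proof}

\section{Admissibility of the improved estimator}\label{sec:adm}

In this section we return to a general loss and show that $\delta^*$ cannot be improved.

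\begin{theorem}\label{th:adm}
Under (A1) and (A2), $\delta^*$ is admissible in the class of all estimators of $\lambda$.
\end{theorem}

We use the method of Blyth \cite{Blyth}. The prior $\Pi$ is flat on a three-dimensional cone, whereas the usual logarithmic cut-off works only in two dimensions. However, away from the boundary of the cone, the Bayes estimator responds at first order to only one directional derivative of the cut-off. We take the cut-off to be constant in that direction, so that the first-order error is concentrated near the two-dimensional faces. The idea that only derivatives in the direction being estimated matter at first order goes back to Berger \cite{Berger} and Brown \cite{Brown}.

Below, $C$ denotes a finite positive constant that depends only on $L,p_1,p_2,q$ and may change from line to line. Let $m(\bx)=\int_\cC\psi(\bx-\theta)\,d\theta\le1$, and let $E_\bx$ denote posterior expectation under $\Pi$. Since $\psi$ has exponential tails,
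\begin{equation}\label{mtail}
m(\bx)\le Ce^{-\dist(\bx,\cC)/C}.
\end{equation}
We centre the posterior at the point $\hat\theta\in\cC$ with $\hat\theta_i=\max_{j\le i}x_j$, and put
\[
w=\hat\theta-\theta,\qquad Y=e^{w_1-w_0}=\frac{\max(X,1)}\lambda,\qquad D^*=\frac{\delta^*}{\max(X,1)} .
\]
Then $\delta^*/\lambda=D^*Y$ and $E_\bx\,\ell(D^*Y)=0$.

\begin{lemma}\label{lem:post}
Let $\bar\psi(w)=\exp\{\beta w_0+\alpha w_1+\nu w_2-\frac16\sum_ie^{w_i}\}$. For every $\bx\in\mathbb R^3$, the posterior density $\psi_\bx$ of $w$ satisfies
\begin{equation}\label{envelope}
C^{-1}\psi(w)\mathbf 1_{\{-w\in\cC\}}\le\psi_\bx(w)\le C\bar\psi(w).
\end{equation}
There are constants $\epsilon_0\in(0,1)$ and $0<D_1<c_0<D_2<\infty$ such that, for every $\bx$,
\begin{equation}\label{moments}
E_\bx\big[(Y^{-\kappa_1}+Y^{\kappa_2})\,e^{2\epsilon_0|w|}\big]\le C,\qquad D_1\le D^*\le D_2 .
\end{equation}
\end{lemma}

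\begin{proof}
The density $\psi_\bx$ is proportional to
\[
\exp\Big\{\beta w_0+\alpha w_1+\nu w_2-\tfrac12\sum_ie^{\zeta_i}\Big\}\mathbf 1_{\{\hat\theta-w\in\cC\}},\qquad \zeta=\bx-\hat\theta+w .
\]
We have $\zeta_i\le w_i$, and $-w\in\cC$ implies $\hat\theta-w\in\cC$. So this expression is at least $C^{-1}\psi(w)\mathbf 1_{\{-w\in\cC\}}$. For each $i$ there is $j\le i$ with $\hat\theta_i=x_j$, and then $w_i=x_j-\theta_i\le\zeta_j$ when $\theta\in\cC$. Hence $\sum_ie^{w_i}\le3\sum_ie^{\zeta_i}$, and the expression is at most $\bar\psi(w)$. Its integral thus lies between two positive constants, and (\ref{envelope}) follows.

The moment bound follows from (\ref{envelope}), since $\kappa_1<\alpha$ and $\kappa_2<\beta$. Splitting $L'$ into its positive and negative parts, we also get
\[
E_\bx[YL'(DY)]\le C\int Y\{L'(DY)\}_+\,\bar\psi\,dw-C^{-1}\int_{-\cC}Y\{L'(DY)\}_-\,\psi\,dw .
\]
The right side does not depend on $\bx$. As $D\downarrow0$, the first integral decreases to $0$, while the second is positive and increases. So the right side is negative at some $D_1<c_0$, which gives $D^*\ge D_1$. Interchanging the two bounds in (\ref{envelope}) and letting $D\uparrow\infty$ gives $D_2$.
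\end{proof}

For a positive integrable function $H$ on $\cC$, let $\Delta(H)$ be the integrated risk of $\delta^*$ under $H\Pi$ minus the infimum of the integrated risk over all estimators. Write $\tilde H=H(\hat\theta-w)/H(\hat\theta)$.

\begin{lemma}\label{lem:regret}
There is $\epsilon_1\in(0,\epsilon_0]$ such that, if $H$ is smooth and $|\nabla\ln H|\le\epsilon_1$, then
\[
\Delta(H)\le C\int_{\mathbb R^3}m(\bx)\,H(\hat\theta)\,\big\{E_\bx[(\tilde H-1)\,\ell(D^*Y)]\big\}^2d\bx .
\]
\end{lemma}

\begin{proof}
The function $\Lambda(D)=E_\bx[\tilde HL(DY)]$ is finite, convex and differentiable, and
\[
\Delta(H)\le\int m(\bx)H(\hat\theta)\{\Lambda(D^*)-\inf\Lambda\}\,d\bx .
\]
We have $\tilde H\ge e^{-|w|}$. By (\ref{envelope}), the measure $E_\bx[\tilde H;\,Y\in dy]$ has density at least $C^{-1}$ on $[1/2,1]$. Therefore, for $D_1/2\le D<D'\le2D_2$,
\begin{align}
\Lambda'(D')-\Lambda'(D)&\ge C^{-1}\int_{1/2}^1\{L'(D'y)-L'(Dy)\}\frac{dy}y\notag\\
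&=C^{-1}\int_D^{D'}\{L'(t)-L'(t/2)\}\frac{dt}t\ \ge\ C^{-1}(D'-D).\label{strong}
\end{align}
The last step uses that $L'$ is continuous and strictly increasing. Next,
\[
D^*\Lambda'(D^*)=E_\bx[(\tilde H-1)\,\ell(D^*Y)] .
\]
Since $|\tilde H-1|\le\epsilon_1|w|e^{\epsilon_0|w|}$, (\ref{moments}) gives $|\Lambda'(D^*)|\le C\epsilon_1$. If $\epsilon_1$ is small enough, (\ref{strong}) shows that $\Lambda'$ has a zero in $[D_1/2,2D_2]$ for every $\bx$. This zero is the global minimizer of $\Lambda$. Using (\ref{strong}) again, $\Lambda(D^*)-\inf\Lambda\le C\Lambda'(D^*)^2$, and the lemma follows.
\end{proof}

The next lemma identifies the direction mentioned above. Put
\[
\bd=(d_0,d_1,d_2)=\int\zeta\,\ell(c_0e^{\zeta_1-\zeta_0})\,\psi(\zeta)\,d\zeta,\qquad \varrho(\bx)=\dist(\bx,\partial\cC).
\]

\begin{lemma}\label{lem:dir}
We have $d_0<0<d_1$ and $d_2=0$. For every $\bx$,
\[
m(\bx)\,\big|E_\bx[w\,\ell(D^*Y)]-\bd\big|^2\le Ce^{-\varrho(\bx)/C}.
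\]
\end{lemma}

\begin{proof}
Under $\psi$, the variables $V=e^{\zeta_1-\zeta_0}$, $e^{\zeta_0}+e^{\zeta_1}$ and $\zeta_2$ are independent, and $E\ell(c_0V)=0$. Hence
\[
d_0=E[\ell(c_0V)\ln\{1-b(V)\}],\qquad d_1=E[\ell(c_0V)\ln b(V)],\qquad d_2=0 .
\]
The signs of $d_0$ and $d_1$ follow from (\ref{sign}).

By (\ref{moments}), $E_\bx[w\,\ell(D^*Y)]$ is bounded. So for $\bx\notin\cC$ the inequality follows from (\ref{mtail}). Let $\bx\in\cC$, and write $\varrho=\varrho(\bx)$. Then $\hat\theta=\bx$ and $w=\zeta$, and for any integrable $F$,
\begin{equation}\label{trunc}
\Big|m(\bx)E_\bx F-\int F\psi\Big|\le\int_{|\zeta|\ge\varrho}|F|\,\psi .
\end{equation}
For $F=1$, $F=YL'(D^*Y)$ and $F=w\,\ell(D^*Y)$, the right side is at most $Ce^{-\varrho/C}$.

The second choice gives $|E[VL'(D^*V)]|\le Ce^{-\varrho/C}$, with $D^*$ held fixed. The argument for (\ref{strong}) applies also to $D\mapsto E[VL'(DV)]$, which vanishes at $c_0$. Hence $|D^*-c_0|\le Ce^{-\varrho/C}$. The map $D\mapsto\int\zeta\,\ell(De^{\zeta_1-\zeta_0})\psi(\zeta)\,d\zeta$ is Lipschitz on $[D_1,D_2]$. To see this, shift $\zeta_1$ by $\ln D$ and differentiate the smooth factor $\zeta\psi(\zeta)$, using (A2) for domination. The first and third choices in (\ref{trunc}) now give the result.
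\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adm}]
Define the linear map $A\theta=(d_1\theta_0-d_0\theta_1,\ \theta_2)$. Its kernel is spanned by $\bd$. By Lemma \ref{lem:dir}, neither $\bd$ nor $-\bd$ lies in the closed cone $\cC$. Therefore
\begin{equation}\label{proper}
C^{-1}|\theta|\le|A\theta|\le C|\theta|,\qquad\theta\in\cC .
\end{equation}
For $N\ge2$ put
\[
\Psi_N(\theta)=\frac1{\ln N}\int_N^{N^2}\frac{dt}{t+|A\theta|^2},\qquad H_N=\Psi_N^2,\qquad B_N(s)=\frac1{\ln N}\int_N^{N^2}\frac{dt}{(t+s^2)^{3/2}} .
\]
Then $0<H_N\le1$, $H_N\to1$ pointwise, and $\bd\cdot\nabla H_N=0$. For fixed $N$, (\ref{proper}) gives $H_N=O(|\theta|^{-4})$ on $\cC$, so $H_N\Pi$ is a finite measure. Differentiating under the integral sign, we get on $\cC$
\begin{equation}\label{Hbounds}
|\nabla\Psi_N|\le CB_N(|\theta|),\qquad |\nabla\ln H_N|\le\frac C{\sqrt N},\qquad |\nabla^2H_N|\le\frac{C\,H_N}{N+|\theta|^2}.
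\end{equation}
Take $N$ so large that Lemma \ref{lem:regret} applies. We shall use the elementary inequality
\begin{equation}\label{peetre}
t+|\theta|^2\le2(t+|\theta'|^2)(1+|\theta-\theta'|^2),\qquad t\ge1,\quad\theta,\theta'\in\mathbb R^3 .
\end{equation}

The segment from $\hat\theta$ to $\hat\theta-w$ lies in $\cC$. Taylor's theorem, (\ref{Hbounds}) and (\ref{peetre}) give
\[
\big|\tilde H_N-1+w\cdot\nabla\ln H_N(\hat\theta)\big|\le\frac{C(1+|w|)^4e^{\epsilon_0|w|}}{N+|\hat\theta|^2}.
\]
Multiply by $\ell(D^*Y)$ and take expectations. By (\ref{moments}) and $\bd\cdot\nabla H_N=0$,
\[
\big|E_\bx[(\tilde H_N-1)\,\ell(D^*Y)]\big|\le|\nabla\ln H_N(\hat\theta)|\,\big|E_\bx[w\,\ell(D^*Y)]-\bd\big|+\frac C{N+|\hat\theta|^2}.
\]
Since $H_N|\nabla\ln H_N|^2=4|\nabla\Psi_N|^2$, Lemmas \ref{lem:regret} and \ref{lem:dir} yield
\[
\Delta(H_N)\le C\int_{\mathbb R^3}\Big\{e^{-\varrho(\bx)/C}B_N(|\hat\theta|)^2+\frac{m(\bx)}{(N+|\hat\theta|^2)^2}\Big\}d\bx .
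\]

The map $\bx\mapsto\hat\theta$ is Lipschitz and is the identity on $\cC$. Hence $|\hat\theta-\bx|\le C\dist(\bx,\cC)\le C\varrho(\bx)$. By (\ref{peetre}), replacing $\hat\theta$ by $\bx$ costs a fixed power of $1+\dist(\bx,\cC)$. This factor is absorbed by the exponential in the first term and by (\ref{mtail}) in the second.

The boundary $\partial\cC$ is contained in two planes through the origin. So $e^{-\varrho(\bx)/C}$ is at most the sum of the corresponding exponentials for the two planes. Since $B_N$ is decreasing, we can integrate out the direction normal to each plane. We obtain
\[
\Delta(H_N)\le C\int_0^\infty B_N(s)^2\,s\,ds+C\int_{\mathbb R^3}\frac{d\bx}{(N+|\bx|^2)^2}.
\]
Use $B_N(s)\ln N\le2(N+s^2)^{-1/2}$ for $s\le N$, and $B_N(s)\ln N\le N^2s^{-3}$ for $s>N$. This gives
\begin{equation}\label{tozero}
\Delta(H_N)\le\frac C{\ln N}+\frac C{\sqrt N}\longrightarrow0 .
\end{equation}

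Suppose now that an estimator $\delta$ dominates $\delta^*$. By sufficiency and Jensen's inequality, we may take $\delta$ to be a non-randomized function of $(Z,S_1,S_2)$. The sampling distributions are mutually absolutely continuous, so $\delta\ne\delta^*$ with positive probability at every parameter point. Put $\bar\delta=(\delta+\delta^*)/2$. Since $L$ is strictly convex and $R(\delta^*)<\infty$, we have $R(\bar\delta)<R(\delta^*)$ everywhere. By Fatou's lemma,
\[
\liminf_{N\to\infty}\Delta(H_N)\ge\int\{R(\delta^*)-R(\bar\delta)\}\,d\Pi>0 .
\]
This contradicts (\ref{tozero}).
\end{proof}

\begin{corollary}
In model (\ref{model}) with $p_2>4$, the estimator
\[
\hat\sigma_r=\frac1{n_2}\Big\{X\,\frac{M_1(X,U)}{M_2(X,U)}-1\Big\}
\]
is positive and is admissible for $\sigma_r$ under ordinary squared error.
\end{corollary}

\begin{proof}
We have $(\hat\sigma_r-\sigma_r)^2=\lambda^2n_2^{-2}L_1(\delta^*/\lambda)$, and a positive factor depending only on the parameter does not affect admissibility. A competitor that takes negative values can first be truncated at $0$ without increasing its loss. The result follows from Theorems \ref{th:minimax} and \ref{th:adm}.
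\end{proof}

\section{Conclusion}

We have extended the class of improved estimators of Mondal and Patra \cite{MP} so that it uses the restriction $\lambda\ge1$ as well as the grand mean. For every loss satisfying (A1) and (A2), the generalized Bayes member $\delta^*$ of this class is minimax, improves strictly on the BEE at every parameter point, and is admissible among all estimators. Under the quadratic, entropy and symmetric losses,
\[
R(\delta^*)<R(\delta_{BZ})\le R(\delta_0)
\]
throughout the parameter space, for all sample sizes at which the BEE has finite risk.

For other losses we have proved $R(\delta^*)<R(\delta_{BZ})$ only at $\mu=0$ (Remark \ref{rem:general}). We also do not claim that $\delta^*$ dominates the Stein-type or truncated estimators; admissibility shows that none of them dominates $\delta^*$. The unbalanced model remains open.

\end{document}
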